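# Orbit Dimension Governs Learning without Locality or Weight Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Wu separated convolutional networks (CNNs), locally connected networks (LCNs) and fully connected networks (FCNs) on one target, built so that its difficulty reflects the size of the learner's symmetry group. We ask what determines the difficulty of an *arbitrary* target. For every compact group $G$ of orthogonal maps preserving the input distribution, and every square-integrable target $f$, we prove that a $G$-equivariant algorithm with $n$ samples and noise variance $\sigma^2$ has risk at least
$$\frac16\inf_u\Big\{\|f-u\|^2+\frac{\sigma^2\dim(Gu)}{n}\Big\},$$
where $\dim(Gu)$ is the manifold dimension of the orbit of $u$. For connected groups and constant noise, this is tight up to a logarithm under a mild regularity condition. Consequently, on rotation-invariant data with constant noise, an FCN trained by SGD from Gaussian initialization can learn a target from $kd$ samples only if the target is close to a function of the input norm and $O(k)$ linear projections. Multi-index models are thus the only way around the $\Omega(d^2)$ barrier. We give the corresponding characterization for LCNs. The proof constructs, on every orbit, a prior whose variance is spread over many directions.

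## 1 Introduction

Lower bounds for non-convolutional networks often rest on symmetry. SGD on an FCN with Gaussian initialization commutes with rotations, so if it learns a target, it also learns every rotated copy [Ng04, LZA21]. Wang and Wu [WW23] used this principle to distinguish locality from weight sharing. On their task, CNNs need $\widetilde O(\log^2 d)$ samples, LCNs need $\Omega(d)$, and FCNs need $\Omega(d^2)$.

They explain the last two bounds by counting the degrees of freedom of the symmetry group. To justify the count, they design the target so that distances between its transformed copies are proportional to distances in the group [WW23, Section 5.1]. A general target has no such property. It may be nearly invariant in some directions, oscillate rapidly in others, or fail to be differentiable. This leaves a basic question:

> *For an arbitrary target, which degrees of freedom must be paid for, and which targets escape the lower bounds?*

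### 1.1 Our Results

**A bound for every target.** The relevant quantity is the smallest orbit dimension of a function *near* the target. Theorem 3.1 gives the lower bound, with absolute constants and no smoothness assumption. It also covers noiseless binary labels. Theorem 3.3 gives a nearly matching upper bound.

**Locality and weight sharing.** We identify the functions with low-dimensional orbits under the symmetry groups of SGD (Theorem 4.3).

- *FCNs.* With $n$ samples, an FCN does essentially no better than the best function of the input norm and $O(n/d)$ linear projections.
- *LCNs.* With patches of size $s\ge3$, an LCN does essentially no better than the best function of the patch norms and $O(n/s)$ projections, each supported on one patch.

**Separations for a whole class of targets.** Take any shift-invariant function of $(|x_1|,\dots,|x_d|)$. With $o(d^2)$ samples, an FCN learns a vanishing fraction of its non-radial part (Theorem 4.4). On the task of [WW23], the same theorem raises the error lower bound from a small constant to $1-o(1)$ times the error of predicting zero.

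**Technical contribution.** We replace the explicit packing in Fano's method with a prior built from small random steps in the group. Each step is adapted to the current *mean* of the prior. The construction can continue as long as that mean has a high-dimensional orbit. If it stops early, it has found a good approximation to the target with a low-dimensional orbit.

**Related work.** Appendix A discusses earlier results and the origins of our tools.

### 1.2 Notations

We write $|x|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the norm of $L^2(P)$. For a subspace $E$, $\Pi_E$ is the orthogonal projection onto $E$, and $\mathfrak{so}(E)$ is the space of skew-symmetric matrices that vanish on $E^\perp$. A compact Lie group $G$ has identity $e$, identity component $G^0$ and Lie algebra $\mathfrak g$. Logarithms are natural, and $\lesssim$ hides absolute constants.

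A centered random vector $Z$ in a Hilbert space is *$a$-subgaussian* if $\mathbb E e^{\langle Z,w\rangle}\le e^{a\|w\|^2/2}$ for all $w$.

## 2 Preliminaries

Let $G$ be a closed subgroup of $O(d)$, and let $P$ be a $G$-invariant distribution on $\mathbb R^d$, such as $\mathcal N(0,I_d)$. The sample $S=\{(x_i,y_i)\}_{i=1}^n$ is i.i.d. with $x_i\sim P$. We allow two label models for a target $f\in L^2(P)$. In each, $\kappa$ bounds the information carried by one label.

- **Gaussian noise.** Here $y=f(x)+\xi$ with independent $\xi\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. Set $\kappa=\frac12\log(1+\|f\|^2/\sigma^2)$.
- **Binary labels.** Here $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=f(x)$, which includes noiseless classification. Set $\kappa=\log2$.

The group acts continuously and isometrically on $L^2(P)$ by $(gf)(x)=f(g^{-1}x)$. It acts on samples by $gS=\{(gx_i,y_i)\}$. A randomized algorithm $\mathbb A$ with output in $L^2(P)$ is *$G$-equivariant* if $\mathbb A(gS)$ and $g\mathbb A(S)$ have the same law for all $g$ and $S$. Its risk is
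$$\mathcal R_n(\mathbb A,f)=\mathbb E\|\mathbb A(S)-f\|^2 .$$
If $S$ is a sample for $f$, then $gS$ is a sample for $gf$. Equivariance therefore gives
$$\mathcal R_n(\mathbb A,gf)=\mathcal R_n(\mathbb A,f)\qquad\text{for all }g\in G. \tag{1}$$

### 2.1 Network Architectures and Their Symmetries

Divide $x$ into $m=d/s$ disjoint patches $x_{(1)},\dots,x_{(m)}\in\mathbb R^s$, and let $G_s=O(s)^m$ act patchwise. Suppose each first-layer neuron reads one patch through its own i.i.d. centered Gaussian weights. Then SGD, with or without weight decay, is $G_s$-equivariant [LZA21, XP22, LKW+24]. This holds for any later layers, width, loss and number of steps.

The case $s=d$ is an **FCN**, and $s<d$ is an **LCN**. The LCNs of [WW23] have $s=2$. Weight sharing removes this symmetry, because a shared filter cannot be rotated separately on each patch.

## 3 Orbit Dimension and Equivariant Learning

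For $u\in L^2(P)$ with stabilizer $G_u$, let $\dim(Gu)=\dim G-\dim G_u$. For $t>0$, define
$$\epsilon_t(f)=\inf\{\|f-u\|:\ u\in L^2(P),\ \dim(Gu)\le t\}.$$
Taking $u=0$ shows that $\epsilon_t(f)\le\|f\|$.

**Theorem 3.1 (Lower bound).** *For every $f\in L^2(P)$, every $G$-equivariant $\mathbb A$ and every $t>0$,*
$$\mathcal R_n(\mathbb A,f)\ge\Big(1-\frac{2n\kappa}{t}\Big)\epsilon_t(f)^2. \tag{2}$$
*Under Gaussian noise, we also have*
$$\mathcal R_n(\mathbb A,f)\ge\frac16\inf_{u\in L^2(P)}\Big\{\|f-u\|^2+\frac{\sigma^2\dim(Gu)}n\Big\}. \tag{3}$$

The proof is in Appendix B.2. Its main ingredient is the following lemma, proved in Appendix B.1.

**Lemma 3.2 (A spread-out prior).** *Let $t>0$ and $0\le v\le\epsilon_t(f)^2$. There is a random element $g\in G$ such that $Z=gf-\mathbb E[gf]$ satisfies $\mathbb E\|Z\|^2=v$ and is $(v/t)$-subgaussian.*

**Proof idea.** Suppose the prior constructed so far has variance below $v$. Its mean $u$ is then at distance less than $\epsilon_t(f)$ from a copy of $f$, so the orbit of $u$ has dimension $N>t$. Apply a small random group element that moves $u$ isotropically along this orbit. The step adds about $N\delta^2$ to the variance, but only about $\delta^2$ to the subgaussian parameter. The admissible step size may be extremely small, which does no harm because only this ratio matters.

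For the converse, fix a bi-invariant Riemannian distance $\rho$ under which $G^0$ has diameter at most $1$. Call $f$ *$\Lambda$-regular* if $|f|\le1$ and
$$\|gf-f\|^2\le\Lambda\,\rho(g,e)\qquad\text{for all } g\in G^0 .$$
For $G=G_s$ and Gaussian inputs, a $K$-Lipschitz function bounded by $1$ is $O(K\sqrt d)$-regular with respect to the rescaled Frobenius metric.

**Theorem 3.3 (Upper bound).** *Assume Gaussian noise and let $f$ be $\Lambda$-regular. Let $u\in L^2(P)$ have an orbit with $c(u)$ connected components. Then some $G$-equivariant algorithm satisfies*
$$\mathcal R_n(\mathbb A,f)\lesssim\|f-u\|^2+(1+\sigma^2)\,\frac{\dim(Gu)\log(2+\Lambda n)+\log c(u)}n .$$

The proof is in Appendix B.3. For connected $G$ and constant $\sigma$, it follows that (3) is the optimal equivariant risk up to a factor $O(\log(2+\Lambda n))$. The algorithm in Theorem 3.3 knows the orbit of $f$. It shows that symmetry alone cannot give a substantially stronger lower bound, and we do not claim that SGD attains it.

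**Remark 3.4.** Some restriction on the labels is necessary. If $\sigma=0$ and $f$ is injective, then $d$ Gaussian samples from $gf$ determine $g$, and injective Borel functions are dense in $L^2(P)$. The dependence on $\log\Lambda$ is also necessary. Under $O(d)$, the orbit of $\cos(Kx_1)$ has dimension $d-1$, but for large $K$ it contains $K^{\Omega(d)}$ well-separated functions.

## 4 Locality and Weight Sharing for an Arbitrary Target

### 4.1 LCNs vs. FCNs

**Definition 4.1 (Multi-index models).** Let $\mathcal M_k^s$ consist of the functions in $L^2(P)$ of the form
$$\psi\big(\Pi_{E_1}x_{(1)},\dots,\Pi_{E_m}x_{(m)},\ |x_{(1)}|,\dots,|x_{(m)}|\big),\qquad \sum_j\dim E_j\le k,$$
where $\psi$ is measurable and the $E_j\subset\mathbb R^s$ are subspaces. Let $e_k(f)$ be the distance from $f$ to $\mathcal M_k^s$.

For $s=d$, these are the usual $k$-index models with $|x|$ as an extra argument. The next lemma shows that they account for all low-dimensional orbits.

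**Lemma 4.2.** *Let $s\ge3$, and let $\mathfrak h\subset\mathfrak{so}(s)^m$ be a Lie subalgebra of codimension $N$. There are subspaces $E_j\subset\mathbb R^s$, none of codimension one, such that*
$$\bigoplus_j\mathfrak{so}(E_j^\perp)\subset\mathfrak h,\qquad \sum_j\dim E_j\le\frac{32N}s .$$

**Theorem 4.3 (Characterization for FCNs and LCNs).** *Let $s\ge3$, and let $\mathbb A$ be $G_s$-equivariant. For every $f\in L^2(P)$ and $\eta\in(0,1)$,*
$$\mathcal R_n(\mathbb A,f)\ge(1-\eta)\,e_k(f)^2,\qquad k=\Big\lfloor\frac{64\,n\kappa}{\eta s}\Big\rfloor. \tag{4}$$
*Under Gaussian noise, the infimum over $G_s$-equivariant algorithms satisfies*
$$\min_{k\ge0}\Big\{e_k(f)^2+\frac{\sigma^2sk}n\Big\}\lesssim\inf_{\mathbb A}\mathcal R_n(\mathbb A,f)\lesssim\min_{k\ge0}\Big\{e_k(f)^2+\frac{(1+\sigma^2)sk\log(2+\Lambda n)}n\Big\}, \tag{5}$$
*where only the upper bound requires $f$ to be $\Lambda$-regular.*

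The proofs are in Appendices C.1 and C.2. Thus an FCN pays $d$ samples for each projection, while an LCN pays $s$ samples for each projection within a patch. For example, on Gaussian inputs the lower bound for $x_1$ falls from order $d$ to order $s$ under locality. For $\sum_ix_i/\sqrt d$ it remains of order $d$, since the LCN needs a separate projection in most patches.

The hypothesis $s\ge3$ in Lemma 4.2 cannot be dropped. If $s=2$ and $\theta_j$ is the polar angle of patch $j$, then $\cos(\theta_1+\dots+\theta_m)$ has a one-dimensional orbit. Theorem 3.1 still applies when $s=2$, and so does the next result.

### 4.2 Targets That Treat All Positions Alike

Call $f$ *$s$-symmetric* if $\gamma f=\pm f$ for every $\gamma$ in a group $\Gamma$ generated by

- all sign changes of coordinates, and
- a transitive group of coordinate permutations that maps patches to patches.

Let $f_0=\mathbb E\big[f\ \big|\ |x_{(1)}|,\dots,|x_{(m)}|\big]$. For $s\ge2$, this is the projection of $f$ onto the $G_s^0$-invariant functions.

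**Theorem 4.4 (Symmetric targets are hard).** *Let $s\ge2$, let $f\in L^2(P)$ be $s$-symmetric, and let $\mathbb A$ be $G_s$-equivariant. Then*
$$\mathcal R_n(\mathbb A,f)\ge\Big(1-23\sqrt{\frac{n\kappa}{sd}}\Big)\|f-f_0\|^2 .$$

The proof is in Appendix C.3. The algorithm that always outputs $f_0$ is equivariant and uses no data. So $o(sd/\kappa)$ samples give no asymptotic improvement over having none. For FCNs, the theorem covers every cyclically shift-invariant function of $(|x_1|,\dots,|x_d|)$, as well as discontinuous targets such as $\prod_i\operatorname{sign}(x_i)$.

**The separation task of Wang and Wu.** In our notation, $4$ divides $d$, the inputs are Gaussian, and the target $f$ is the truncation to $[-A,A]$ of
$$\frac4d\,q(x_1,\dots,x_{d/2})\,q(x_{d/2+1},\dots,x_d),\qquad q(z)=\sum_i(z_{2i-1}^2-z_{2i}^2).$$
It is unchanged by sign changes, by permuting pairs within a half, by exchanging the halves, and by swapping the two coordinates of all pairs at once. Hence it is both $2$-symmetric and $d$-symmetric. Rotating every pair in the first half by a right angle sends $f$ to $-f$, so $f_0=0$ in both cases. Also, $\|f\|^2\le16$.

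For every $A>0$, SGD from Gaussian initialization therefore has risk at least $(1-o(1))\|f\|^2$ whenever
$$n=o\Big(\frac{d^2}{\log(1+16/\sigma^2)}\Big)\ \text{ for FCNs},\qquad n=o\Big(\frac{d}{\log(1+16/\sigma^2)}\Big)\ \text{ for LCNs}.$$
The bounds in [WW23] are $\Omega(\sigma^2d^2)$ and $\Omega(\sigma^2d)$, for a sufficiently small constant error and sufficiently large $A$. Ours exclude even weak learning and lose only a logarithm at polynomially small noise. Their LCN bound, however, uses a smaller group and also covers Adam.

## 5 Conclusion

A continuous symmetry forces a learner to pay for the orbit dimension of an approximation to its target. For connected groups and regular targets, this is the whole cost up to a logarithm. For FCNs, it shows that the quadratic lower bound holds for every target that is far from all multi-index models with $o(d)$ indices.

Our results require an invariant input distribution, and the lower bound says nothing about finite groups. Extending the characterization to input distributions that partly reveal the group element remains open.

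# Appendix

## A Related Works

**Lower bounds from equivariance.** The reduction (1) underlies [Ng04, WKA20, LZA21, WW23, LKW+24]. These works prove sample lower bounds for particular linear, polynomial, threshold or planted-signal tasks. Abbe and Boix-Adserà [AB22] treat general targets, but their characterization concerns noisy gradient descent with limited gradient precision. The works [BS26, MW26] analyze SGD dynamics on multi-index and convolutional teachers. Classical theory relates sample complexity to metric entropy [BI91, YB99], but does not identify which orbits have small entropy. We are not aware of an earlier characterization such as Theorem 4.3.

**Structure from small entropy.** Our argument also gives a geometric statement, proved at the end of Appendix B.2:
$$\text{if $M\ge2$ balls of radius $r$ cover $Gf$, then }\ \epsilon_{4\log M}(f)\le\sqrt2\,r. \tag{6}$$
For tori, this follows up to constants from Chang's lemma [Cha02], so (6) can be viewed as a non-abelian counterpart of that lemma. Keevash and Lifshitz [KL23] prove related structure theorems for dense subsets of alternating groups by hypercontractivity.

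**Origins of the tools.** Building a subgaussian vector from small isotropic steps in changing subspaces is an idea from discrepancy theory [LM15]. The motion of the mean in Lemma 3.2 is modeled on the stochastic description of mean curvature flow [ST03]. The step from subgaussianity to an information bound is standard [RZ16]. Large subgroups of $SO(s)$ are classically understood [MS43, HH67]; we give a direct proof of the version we need. The new ingredient is Lemma 3.2, which ties such a prior to the approximate orbit dimension.

## B Proofs in Section 3

### B.1 Proof of Lemma 3.2

We use two standard facts. A centered vector of norm at most $b$ is $b^2$-subgaussian, by Hoeffding's lemma. The sum of an $a^2$-subgaussian vector and a $b^2$-subgaussian vector is $(a+b)^2$-subgaussian, by Hölder's inequality, even if they are dependent.

First suppose that $f$ lies in a finite-dimensional $G$-invariant subspace $V$. The action of $G$ on $V$ is then smooth.

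**Step I: An extremal prior.** For a probability measure $\nu$ on $G$, put
$$u_\nu=\int gf\,d\nu(g),\qquad v_\nu=\int\|gf-u_\nu\|^2\,d\nu(g).$$
Consider all $\nu$ for which $v_\nu\le v$ and $gf-u_\nu$ is $(v_\nu/t)$-subgaussian. This set contains the point mass at $e$. It is weakly closed, hence compact. Choose $\nu$ in it that maximizes $v_\nu$, and write $u=u_\nu\in V$.

Suppose, for a contradiction, that $v_\nu<v$. Some $g\in G$ satisfies
$$\|f-g^{-1}u\|^2=\|gf-u\|^2\le v_\nu<\epsilon_t(f)^2 .$$
Since $u$ and $g^{-1}u$ have the same orbit, it follows that $N:=\dim(Gu)>t$.

**Step II: One more step.** The kernel of the linear map $Y\mapsto Yu$ from $\mathfrak g$ to $V$ is the Lie algebra of $G_u$, so this map has rank $N$. Choose $Y_1,\dots,Y_N\in\mathfrak g$ such that $Y_1u,\dots,Y_Nu$ are orthonormal. With independent uniform signs $\zeta_i$, let
$$g_\delta=\exp\Big(\delta\sum_i\zeta_iY_i\Big).$$
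Taylor expansion gives
$$Z_\delta:=g_\delta u-\mathbb E[g_\delta u]=\delta\sum_i\zeta_iY_iu+r_\delta,$$
where $r_\delta$ is centered and $\|r_\delta\|\le C\delta^2$ for $0<\delta\le1$. The constant $C$ may depend on $u$ and the $Y_i$.

The vector $\sum_i\zeta_iY_iu$ has norm $\sqrt N$ and is $1$-subgaussian. Hence $Z_\delta$ is $(\delta+C\delta^2)^2$-subgaussian, and
$$b_\delta:=\mathbb E\|Z_\delta\|^2=N\delta^2+O(\delta^3).$$
Since $N>t$, we can fix $\delta$ so small that $Z_\delta$ is $(b_\delta/t)$-subgaussian and $0<b_\delta\le v-v_\nu$.

**Step III: Composition.** Draw $g\sim\nu$ independently of $g_\delta$. Then
$$g_\delta gf-\mathbb E[g_\delta gf]=g_\delta(gf-u)+Z_\delta .$$
Condition on $g_\delta$. Because $g_\delta$ is an isometry, the first term is centered, has second moment $v_\nu$, and is $(v_\nu/t)$-subgaussian. The second term is fixed by the conditioning. The sum therefore has second moment $v_\nu+b_\delta\le v$ and is $((v_\nu+b_\delta)/t)$-subgaussian. The law of $g_\delta g$ contradicts the maximality of $\nu$. Thus $v_\nu=v$.

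**Step IV: General targets.** By the Peter–Weyl theorem, there are $f_j\to f$ in $L^2(P)$, each lying in a finite-dimensional invariant subspace. The function $\epsilon_t$ is the distance to a fixed set, so it is continuous. Hence $v_j:=\min\{v,\epsilon_t(f_j)^2\}\to v$.

Let $\nu_j$ be the prior constructed for $(f_j,v_j)$, and pass to a weakly convergent subsequence with limit $\nu$. The maps $g\mapsto gf_j$ converge uniformly to the continuous map $g\mapsto gf$. So the means, variances and moment generating functions converge, and $\nu$ has the required properties. ∎

### B.2 Proof of Theorem 3.1

Fix $0<v\le\epsilon_t(f)^2$. Let $g\sim\nu$ be given by Lemma 3.2, and let $S$ be a sample for $gf$. Write $u=\mathbb E[gf]$ and $u_S=\mathbb E[gf\mid S]$, and let $\nu_S$ be the posterior law of $g$.

For every $w$, the Donsker–Varadhan inequality gives
$$\langle u_S-u,w\rangle\le \mathrm{KL}(\nu_S\|\nu)+\frac{v}{2t}\|w\|^2 .$$
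Taking $w=(t/v)(u_S-u)$ and averaging over $S$ yields $\mathbb E\|u_S-u\|^2\le(2v/t)\,I(g;S)$. Consequently,
$$\mathbb E\|gf-u_S\|^2=v-\mathbb E\|u_S-u\|^2\ge v\Big(1-\frac{2I(g;S)}t\Big). \tag{7}$$
By (1), $\mathcal R_n(\mathbb A,f)$ equals the average risk of $\mathbb A$ under this prior. The posterior mean minimizes that average, so (7) is a lower bound on $\mathcal R_n(\mathbb A,f)$.

For binary labels, $I(g;S)\le n\log2$, because the inputs are independent of $g$.

For Gaussian noise, let $Q_g$ be the law of one observation. Let $\bar Q$ be the law under which $x\sim P$ and $y\mid x\sim\mathcal N(u(x),\sigma^2+v)$. Since $\mathbb E\|gf-u\|^2=v$,
$$I(g;S)\le n\,\mathbb E\,\mathrm{KL}(Q_g\|\bar Q)=\frac n2\log\Big(1+\frac v{\sigma^2}\Big). \tag{8}$$
In both models $I(g;S)\le n\kappa$. Taking $v=\epsilon_t(f)^2$ proves (2), the case $\epsilon_t(f)=0$ being trivial.

For (3), let $\Psi$ denote the infimum and assume $\Psi>0$. By definition, $\epsilon_t(f)^2\ge\Psi-\sigma^2t/n$. We may therefore take $t=2n\Psi/(3\sigma^2)$ and $v=\Psi/3$. Then (7) and (8) give
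$$\mathcal R_n(\mathbb A,f)\ge v\Big(1-\frac{nv}{\sigma^2t}\Big)=\frac\Psi6 .\qquad ∎$$

*Proof of (6).* Inequality (7) holds for any observation $S$. Let $S$ be the index of the first ball containing $gf$. Then $I(g;S)\le\log M$, and the left side of (7) is at most $r^2$. Take $t=4\log M$ and $v=\epsilon_t(f)^2$. ∎

### B.3 Proof of Theorem 3.3

**Step I: A net.** Let $H=G_u$, $N=\dim(Gu)$ and $\delta=1/(1+\Lambda n)$. We use two facts from Riemannian geometry [Pet16].

- By O'Neill's formula, the quotient of a bi-invariant metric has nonnegative sectional curvature.
- By the Bishop–Gromov inequality, in a compact connected $N$-manifold with nonnegative curvature and diameter at most $1$, a ball of radius $r\le1$ contains at least a fraction $r^N$ of the volume.

Each component of $G/H$ has diameter at most $1$. So $G/H$ has a $\delta$-net $g_1H,\dots,g_MH$ with $M\le c(u)(2/\delta)^N$.

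Every $g\in G$ can be written as $g_ig'h$ with $h\in H$, $g'\in G^0$ and $\rho(g',e)\le\delta$. Since $hu=u$,
$$\|gf-g_if\|\le\|hf-f\|+\|g'f-f\|\le2\|f-u\|+n^{-1/2}. \tag{9}$$
If $N=0$, we can take $g'=e$, and the last term disappears.

**Step II: Least squares.** Let $\hat f$ minimize the empirical squared error over $\{g_if\}_{i\le M}$, and suppose the target is $F=gf$. For a candidate $\phi$, put $\Delta=\phi(x)-F(x)$ and
$$Z_\phi=(\phi(x)-y)^2-(F(x)-y)^2=\Delta^2-2\xi\Delta .$$
Let $\lambda=1/(4+4\sigma^2)$. Since $|\Delta|\le2$,
$$\mathbb Ee^{-\lambda Z_\phi}\le\mathbb Ee^{-\lambda\Delta^2/2}\le1-\frac\lambda4\|\phi-F\|^2 .$$
The sample mean $\bar Z_\phi$ therefore satisfies $\mathbb E\exp\{\lambda n(\frac14\|\phi-F\|^2-\bar Z_\phi)\}\le1$. Summing over $\phi$ and applying Jensen's inequality gives
$$\mathbb E\max_\phi\Big(\frac14\|\phi-F\|^2-\bar Z_\phi\Big)\le\frac{\log M}{\lambda n}.$$
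Also, $\mathbb E\bar Z_{\hat f}\le\min_\phi\|\phi-F\|^2$. Hence
$$\mathbb E\|\hat f-F\|^2\le4\min_\phi\|\phi-F\|^2+\frac{16(1+\sigma^2)\log M}n .$$
Together with (9), this gives the claimed bound uniformly over $F\in Gf$.

**Step III: Equivariance.** Draw $\tau$ from Haar measure on $G$ and output $\tau^{-1}\hat f(\tau S)$. This algorithm is equivariant. Its risk at $f$ is the average risk of $\hat f$ over the orbit. ∎

## C Proofs in Section 4

Matrix Lie algebras carry the Frobenius inner product throughout.

### C.1 Proof of Lemma 4.2

**Step I: One patch.** For $m=1$, we prove the lemma with the constant $16$. If $N=0$, take $E=\{0\}$. If $N\ge s^2/16$, take $E=\mathbb R^s$. We may thus assume $1\le N<s^2/16$, so that $s\ge5$.

Split $\mathbb R^s$ orthogonally into $\mathfrak h$-irreducible subspaces of dimensions $w_i$. Let $W$ be a largest one, of dimension $w$. Since $\mathfrak h$ is block diagonal for this splitting,
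$$N\ge\frac12\Big(s^2-\sum_iw_i^2\Big)\ge\frac12s(s-w).$$
Thus $s-w\le2N/s$ and $w>7s/8$. It suffices to prove $\mathfrak{so}(W)\subset\mathfrak h$, for then $E=W^\perp$ works.

Let $\mathfrak h_0=\mathfrak h\cap\mathfrak{so}(W)$, and let $\mathfrak m$ be its orthogonal complement in $\mathfrak{so}(W)$. Suppose that $r=\dim\mathfrak m>0$. Take an orthonormal basis $Y_1,\dots,Y_r$ of $\mathfrak m$ and set
$$K=\sum_aY_a^\top Y_a=\sum_aY_aY_a^\top .$$
This matrix does not depend on the basis. Conjugation by $\exp(\mathfrak h)$ preserves $\mathfrak m$, so $K$ commutes with $\mathfrak h$. Since $K$ is symmetric with trace $r$ and $W$ is irreducible, $K=(r/w)\Pi_W$.

Consider $\operatorname{ad}Y_a=[Y_a,\cdot\,]$ acting on $\mathfrak{so}(W)=\mathfrak h_0\oplus\mathfrak m$. The Killing form of $\mathfrak{so}(w)$ is $(w-2)\operatorname{tr}(XY)$, so $\|\operatorname{ad}Y_a\|_F^2=w-2$. This operator is skew-symmetric. Its $\mathfrak h_0\times\mathfrak h_0$ block vanishes, because
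$$\langle[Y_a,X],X'\rangle=\langle Y_a,[X,X']\rangle=0\qquad\text{for }X,X'\in\mathfrak h_0 .$$
So its columns indexed by $\mathfrak m$ carry at least half of its squared norm. Summing over $a$,
$$(w-2)r\le2\sum_{a,b}\|[Y_a,Y_b]\|_F^2\le8\sum_{a,b}\|Y_aY_b\|_F^2=8\operatorname{tr}K^2=\frac{8r^2}w .$$
Hence $r\ge w(w-2)/8$.

Both $\mathfrak h$ and $\mathfrak m$ lie in $\mathfrak{so}(W)\oplus\mathfrak{so}(W^\perp)$, which has codimension $w(s-w)$, and $\mathfrak h\cap\mathfrak m=\{0\}$. Therefore
$$N\ge w(s-w)+r\ge\frac{w(s-2)}8>\frac18\cdot\frac{7s}8\cdot\frac{3s}5>\frac{s^2}{16},$$
a contradiction.

**Step II: Several patches.** Let $\mathfrak g_j$ be the $j$-th copy of $\mathfrak{so}(s)$, let $\pi_j$ be the projection onto it, and let $N_j$ be the codimension of $\mathfrak h\cap\mathfrak g_j$ in $\mathfrak g_j$. By Step I, it suffices to prove $\sum_jN_j\le2N$.

As a subalgebra of a compact Lie algebra, $\mathfrak h$ is the direct sum of its center $\mathfrak z$ and simple ideals $\mathfrak s_i$. Each $\pi_j$ is zero or injective on each $\mathfrak s_i$, and $\pi_j\mathfrak h=\pi_j\mathfrak z\oplus\bigoplus_i\pi_j\mathfrak s_i$. Call $\mathfrak s_i$ *shared* if at least two of its projections are nonzero. Otherwise it lies in a single $\mathfrak g_j$. Put
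$$A=\sum_j(\dim\mathfrak g_j-\dim\pi_j\mathfrak h),\qquad Z=\sum_j\dim\pi_j\mathfrak z,$$
$$B=\sum_j\sum_{i\text{ shared}}\dim\pi_j\mathfrak s_i,\qquad T=\sum_{i\text{ not shared}}\dim\mathfrak s_i .$$
Then $\dim\mathfrak{so}(s)^m=A+Z+B+T$. Moreover, $\dim\mathfrak h\le Z+B/2+T$ and $\sum_j\dim(\mathfrak h\cap\mathfrak g_j)\ge T$. It follows that
$$N\ge A+B/2,\qquad\sum_jN_j\le A+Z+B .$$

The algebra $\pi_j\mathfrak z$ is central in $\pi_j\mathfrak h$, and it acts by commuting skew-symmetric maps on the orthogonal complement of $\pi_j\mathfrak h$ in $\mathfrak g_j$. This action is faithful, since $\mathfrak{so}(s)$ has trivial center for $s\ge3$. An abelian subalgebra of $\mathfrak{so}(p)$ has dimension at most $p/2$, so $Z\le A/2$. Thus $\sum_jN_j\le\frac32A+B\le2N$. ∎

### C.2 Proof of Theorem 4.3

Let $\dim(G_su)=N$, and apply Lemma 4.2 to the Lie algebra of the stabilizer of $u$. Then $u$ is invariant under $\prod_jSO(E_j^\perp)$. As $\dim E_j^\perp\ne1$, each factor is transitive on the spheres of $E_j^\perp$. Averaging $u$ over this product gives a representative of the form in Definition 4.1. Hence
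$$u\in\mathcal M^s_{\lfloor32N/s\rfloor}. \tag{10}$$
With $t=2n\kappa/\eta$ and $k$ as in (4), this gives $\epsilon_t(f)\ge e_k(f)$. So (4) follows from (2); the case $f=0$ is trivial. The lower bound in (5) follows from (3) and (10).

Conversely, each $u\in\mathcal M_k^s$ is fixed by $\prod_jO(E_j^\perp)$. Its orbit therefore has dimension at most $sk$ and at most $2^k$ components. Theorem 3.3 gives the upper bound in (5). ∎

### C.3 Proof of Theorem 4.4

Let $G=G_s$. We first show that
$$\epsilon_t(f)^2\ge\Big(1-\frac{64t}{sd}\Big)\|f-f_0\|^2 . \tag{11}$$

**Step I: An invariant quadratic form.** Let $(Y_a)$ be an orthonormal basis of $\mathfrak g$. The Casimir operator $-\sum_aY_a^2$ acts as a nonnegative scalar on each irreducible representation of $G^0$. Grouping these by eigenvalue gives an orthogonal decomposition $L^2(P)=\bigoplus_\lambda V_\lambda$, with
$$\sum_a\|Y_a\phi\|^2=\lambda\|\phi\|^2\qquad\text{for }\phi\in V_\lambda .$$
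The space $V_0$ consists of the $G^0$-invariant functions. Let $f_\lambda$ be the component of $f$ in $V_\lambda$, and define a positive semidefinite operator $Q$ on $\mathfrak g$ by
$$\langle Y,QY\rangle=\sum_{\lambda>0}\lambda^{-1}\|Yf_\lambda\|^2 .$$
Then $\operatorname{tr}Q=\|f-f_0\|^2$.

The group $\Gamma$ normalizes $G$ and acts isometrically on $\mathfrak g$ by conjugation, so it preserves each $V_\lambda$. Thus $\gamma f_\lambda=\pm f_\lambda$, and $Q$ is $\Gamma$-invariant.

Now let $\dim(Gu)\le t$, and let $\mathfrak h$ be the Lie algebra of $G_u$. It annihilates every component $u_\lambda$. For an orthonormal basis $(X_b)$ of $\mathfrak h$,
$$\operatorname{tr}(Q\Pi_{\mathfrak h})=\sum_{\lambda>0}\lambda^{-1}\sum_b\|X_b(f_\lambda-u_\lambda)\|^2\le\|f-u\|^2 . \tag{12}$$

**Step II: Averaging over $\Gamma$.** By the invariance of $Q$, we may replace $\Pi_{\mathfrak h}$ in (12) by its average over $\Gamma$. So (11) follows once we show that, for uniform $\gamma\in\Gamma$ and every $Y\in\mathfrak g$,
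$$\mathbb E_\gamma\operatorname{dist}(\gamma^{-1}Y\gamma,\mathfrak h)^2\le\frac{64t}{sd}\|Y\|_F^2 . \tag{13}$$
We use the fact that averaging a matrix over conjugation by all sign changes and by a transitive permutation group gives a multiple of the identity.

If $s=2$, then $\mathfrak g\cong\mathbb R^m$. The group $\Gamma$ acts on it by signed permutations, transitively on the coordinates and with all sign changes. The projection onto $\mathfrak h^\perp$ thus averages to $(\dim\mathfrak h^\perp/m)I$. Since $\dim\mathfrak h^\perp/m\le4t/(sd)$, (13) holds.

If $s\ge3$, take the subspaces from Lemma 4.2, and let $\Pi$ be the projection of $\mathbb R^d$ onto $\bigoplus_jE_j$. Its rank $k$ is at most $32t/s$. For $X\in\mathfrak g$ we have $(I-\Pi)X(I-\Pi)\in\mathfrak h$, so
$$\operatorname{dist}(X,\mathfrak h)^2\le\|\Pi X\|_F^2+\|(I-\Pi)X\Pi\|_F^2\le2\|\Pi X\|_F^2 .$$
Take $X=\gamma^{-1}Y\gamma$ and use $\mathbb E_\gamma[\gamma\Pi\gamma^{-1}]=(k/d)I$. The left side of (13) is then at most $(2k/d)\|Y\|_F^2$, which proves (13).

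**Step III: Choosing $t$.** We may assume $f\ne0$ and $23\sqrt{n\kappa/(sd)}<1$. Let $t=\sqrt{n\kappa sd/32}$. Then
$$\frac{64t}{sd}=\frac{2n\kappa}t=\sqrt{\frac{128\,n\kappa}{sd}}<1 .$$
Combining (2) and (11),
$$\mathcal R_n(\mathbb A,f)\ge\Big(1-\sqrt{\frac{128\,n\kappa}{sd}}\Big)^2\|f-f_0\|^2\ge\Big(1-23\sqrt{\frac{n\kappa}{sd}}\Big)\|f-f_0\|^2 .\qquad ∎$$
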